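# Matching Fokker–Planck Evolution on $k$ Densities with One Smooth Map of a Closed Manifold: The Sharp Number of Sheets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability-flow construction replaces a diffusion by a deterministic map, but the map depends on the initial density. We ask when one smooth map can serve $k\ge2$ prescribed smooth densities, and how far from injective it must be. Consider a smooth, uniformly elliptic diffusion on a closed connected manifold of dimension $n\ge2$. We prove that every smooth self-covering of degree at least $n+\max\{k,2k-3\}$ can be deformed into one whose Perron–Frobenius (PF) operator agrees exactly with the Fokker–Planck operator on the $k$ densities. This number cannot be lowered in general. On the flat torus there are $k$ densities for which every continuous map reproducing the heat flow has a fiber with at least that many points. For an arbitrary smooth positive Markov kernel, $n+2k-2$ sheets suffice. Consequently, if the manifold has a nontrivial smooth self-covering, every finite family of smooth densities can be matched by a smooth map. If it has none, no $C^1$ map matches even two distinct strictly positive densities.

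---

Density-based fault diagnosis predicts how the state distribution evolves under each fault hypothesis. Ibrahim, Taheri, Chung, and Hadaegh [1] make this prediction with the PF operator of the probability flow [2]. They then apply one operator per fault to whole families of initial densities, both to define reachable families and to filter online. The probability-flow velocity, however, contains the score of one particular solution. It is therefore natural to ask whether any single map is exact on a given family.

For one positive density, Moser's theorem [3] provides a diffeomorphism. For several densities, purification [4] and simultaneous transport [5] provide measurable maps under non-atomicity assumptions, and a shared neural map achieves approximate transport [6]. Continuous representations are available if the map may depend on the input measure [7] or may be random [8]. The closest smooth construction we know is that of Slipantschuk, Bandtlow, and Just [9], who obtain particular two-branch circle maps by prescribing an invariant density and one further eigenfunction. Botvinick-Greenhouse and Yang [10] study uniqueness, showing that sufficiently many generic densities and their images determine a diffeomorphism.

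These results do not decide whether an exact smooth map exists for a general finite family, or how many branches it needs. Diffusion strictly decreases total variation distance and injective maps preserve it, so branches are unavoidable.

In this work, we determine the number of branches needed in the worst case on closed manifolds. Each fiber must realize the ratios of the target densities as a convex combination of ratios of the source densities. We allocate these combinations to the sheets of a given covering, realize them approximately, and then remove the error exactly. The strategy is in the spirit of convex integration [11]. We borrow the permutation of small balls from Anosov and Katok [12] and the idea of shifted grids from dimension theory [13]. One-parameter versions of the Carathéodory and Steinitz theorems appear in [14]. We need a version with $n$ parameters and a tight count.

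There are three main contributions. First, for $n,k\ge2$ and a smooth uniformly elliptic diffusion, we show that
$$d_*(k,n):=n+\max\{k,\,2k-3\}$$
sheets always suffice, and that $n+2k-2$ suffice for any smooth positive kernel (Theorem 1). Second, we characterize the closed connected manifolds of dimension at least two on which all finite families can be matched smoothly (Corollary 1). Third, we show that $d_*(k,n)$ is optimal for the heat flow on the torus, even among continuous maps (Theorem 2).

## I. Preliminaries

Let $\mathscr X$ and $\mathscr Y$ be closed connected Riemannian manifolds of the same dimension $n\ge2$. Smooth means $C^\infty$. A *density* is a smooth nonnegative function of integral one, identified with its measure.

### A. Operators and Matching

**Definition 1 (Matching).** A *positive kernel operator* has the form $\mathscr K\rho(y)=\int_{\mathscr X}p(x,y)\rho(x)\,dx$, where $p>0$ is smooth on $\mathscr X\times\mathscr Y$ and $\int p(x,y)\,dy=1$. It is *nondegenerate* if the zero set of $\mathscr K\phi$ has measure zero for every smooth $\phi\not\equiv0$. A map $T:\mathscr X\to\mathscr Y$ *matches* $\mathscr K$ on $\rho_1,\dots,\rho_k$ if
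$$T_\#\rho_i=\mathscr K\rho_i,\qquad i=1,\dots,k.$$

By linearity, a match is exact on all mixtures of the $\rho_i$. A *Fokker–Planck operator* is the solution operator, from a time $s$ to a time $t>s$, of
$$\partial_t\rho=-\nabla\cdot(\rho\mathbf F)+\tfrac12\nabla\cdot\nabla\cdot(\rho\Sigma)$$
on $\mathscr X=\mathscr Y$. Here $\mathbf F$ and $\Sigma$ are smooth in space and time, and $\Sigma$ is positive definite.

**Lemma 1 (Nondegeneracy).** *A Fokker–Planck operator is a nondegenerate positive kernel operator.*

*Proof.* The kernel is smooth and positive by parabolic regularity and the strong maximum principle. If $\phi\not\equiv0$, backward uniqueness [15] gives $\mathscr K\phi\not\equiv0$. By [16, Thm. 2], a time slice of a solution that vanishes to infinite order at a point vanishes near that point. The set of infinite-order zeros of $\mathscr K\phi$ is thus open and closed, hence empty. At each remaining zero, some derivative of $\mathscr K\phi$, possibly of order zero, vanishes with nonzero gradient. The zero set therefore lies in countably many hypersurfaces. ∎

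### B. Density Ratios

Until the end of the proof of Theorem 1, fix a positive kernel operator $\mathscr K$, densities $\rho_1,\dots,\rho_k$ with $k\ge2$, and a smooth covering $\pi:\mathscr X\to\mathscr Y$ with $d$ sheets. We call $d$ the degree, and assume one of the following:

- **(a)** $\mathscr K$ is nondegenerate and $d\ge d_*(k,n)$.
- **(b)** $d\ge n+2k-2$.

We may take the $\rho_i$ linearly independent, by replacing redundant ones with new densities. Set
$$\boldsymbol\rho=\tfrac1k(\rho_1,\dots,\rho_k),\quad \mu=\tfrac1k\sum_i\rho_i,\quad \nu=\mathscr K\mu,\quad f=\frac{\boldsymbol\rho}{\mu},\quad g=\frac{\mathscr K\boldsymbol\rho}{\nu}.$$
The function $f$ is defined on $\mathscr X_+=\{\mu>0\}$. Both $f$ and $g$ take values in the probability simplex $\Delta\subset\mathbb R^k$. Put $\bar f=\int f\,d\mu=\int g\,d\nu$. The posterior $q_y=p(\cdot,y)\mu/\nu(y)$ is bounded above and below by fixed positive multiples of $\mu$, and
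$$\int f\,dq_y=g(y),\qquad \int q_y\,\nu(dy)=\mu. \tag{1}$$

**Definition 2 (Surrounding and margin).** A finite family in $\Delta$ *surrounds* $z$ if $z$ is interior to its convex hull, relative to the affine hull of $\Delta$. Equivalently, the family spans $\mathbb R^k$ and $z$ is a strictly positive convex combination of it. A combination $\sum W_jb_j$, with $b_j\in\Delta$ and $\sum W_j\le1$, has *margin* $\kappa\in(0,1]$ if all $W_j\ge\kappa$ and some $k$ of the $b_j$ form a matrix $\mathbf B$ with $\|\mathbf B^{-1}\|\le1/\kappa$.

Implied constants depend only on $n,k,d$. Solving a linear system in $\mathbf B$ gives the following perturbation rule.

**(P)** *Suppose $\sum W_jb_j=z$ has margin $\kappa$, and the $b_j$ and $z$ are moved by at most $e$, with $e/\kappa^2$ small. The identity can be restored, continuously in the data, by multiplying the weights by factors $1+O(e/\kappa^2)$. The margin bounds then hold with $\kappa/2$.*

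We also use Steinitz's theorem [17, Thm. 1.3.10]: an interior point of the convex hull of a set in $\mathbb R^j$ is interior to the convex hull of at most $2j$ of its points.

### C. Moving Balls

A *ball* is a smoothly embedded closed $n$-disc. For a connected open set $P$, let $\mathrm{Diff}_0(P)$ denote the diffeomorphisms joined to the identity by an isotopy compactly supported in $P$.

By the disc theorem [18, Ch. 8], $\mathrm{Diff}_0(P)$ carries any finite list of disjoint balls onto any other list of the same length. In particular, $P$ contains a ball of nearly full measure: take disjoint small balls of nearly full measure, move them into one ball, and pull that ball back. Removing finitely many disjoint balls leaves $P$ connected.

**Lemma 2 (Placement and mixing).** *Let $\lambda$ be a smooth positive finite measure on $P$.*

1. *Let $V_i\subset P$ be finitely many disjoint balls, and let $O_i\subset P$ be connected open sets, any two equal or disjoint. Suppose the balls assigned to each of these sets have total mass less than that set. Then some $\lambda$-preserving $\varphi\in\mathrm{Diff}_0(P)$ satisfies $\varphi(V_i)\subset O_i$ for all $i$.*
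2. *For bounded continuous $u$, there are $\lambda$-preserving $\varphi_m\in\mathrm{Diff}_0(P)$ such that $u\circ\varphi_m$ converges weakly in $L^2(\lambda)$ to the average of $u$.*

*Proof.* 1) Choose disjoint balls $V_i'\subset O_i$ with $\lambda(V_i')=\lambda(V_i)$, and $\varphi_0\in\mathrm{Diff}_0(P)$ with $\varphi_0(V_i)=V_i'$. Then $\varphi_0^*\lambda-\lambda$ is the divergence of a compactly supported field with zero total flux through each sphere $\partial V_i$. The spheres are connected, so the flux form is exact on each of them. Subtracting a divergence-free field supported near the spheres therefore makes the field tangent to them. Moser's flow for this field preserves every $V_i$ and corrects the measure.

2) Take finitely many disjoint balls $A_i$ of diameter at most $e$ that carry all but $e$ of the mass. In $A_i$, choose disjoint balls $A_{ij}$ of mass $(1-e)\lambda(A_i)\lambda(A_j)/\lambda(P)$. Send $A_{ij}$ into $\operatorname{int}A_j$ by part 1. As $e\to0$, the joint law of $(x,\varphi(x))$ tends to the product law. ∎

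## II. Exact Correction of Approximate Matches

We first show that $k$ sheets with linearly independent density ratios can absorb a small error. No derivative of the error needs to be small, and the constants do not depend on the shape of the domain.

**Lemma 3 (Vector Moser lemma).** *Let $U\subset\mathscr Y$ be connected and open, let $0<\kappa\le1$, and let $\mathbf B=(b_1,\dots,b_k)$ satisfy $\|\mathbf B^{-1}\|\le1/\kappa$. Let $J_j:U\to[\kappa/2,4]$ and $u_j:U\to\mathbb R^k$ be smooth, and let $h\in C_c^\infty(U;\mathbb R^k)$. Assume*
$$|u_j-b_j|\le c\kappa^2,\qquad |h|\le2c\kappa^2,\qquad \int h\,d\nu=0.$$
*If $c$ is small in terms of $k$, there are $\varphi_j\in\mathrm{Diff}_0(U)$ with*
$$\sum_j\varphi_j^*(u_jJ_j\nu)=\Big(\sum_ju_jJ_j+h\Big)\nu,\qquad \varphi_j^*(J_j\nu)=(1+O(c))\,J_j\nu.$$

*Proof.* Put $G=\sum u_jJ_j$. Call a matrix $\mathbf B'$ admissible if its $j$th column is within $c\kappa^2$ of $b_j$ for each $j$. Such a matrix is invertible, and for $|h'|\le3c\kappa^2$,
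$$\mathbf B'^{-1}(G(y)+h')=(J_j(y))_j+O(c\kappa). \tag{2}$$
Hence $G(y)+h'$ lies in the convex cone $\Lambda$ of vectors whose coordinates are positive in every admissible basis.

First suppose that $h\nu=\partial_1Z\,dy$, with $Z$ supported in the interior of a coordinate cube $[0,1]^n$. Absorb the density of $\nu$ into $J_j$ and $h$. On each line parallel to the first axis, solve
$$\sum_j(u_jJ_j)(t_j)\,\dot t_j=(G+h)(t),\qquad t_j(0)=0.$$
Every $\dot t_j$ is positive because $G+h\in\Lambda$. Integration gives
$$\sum_j\int_{t_j}^1u_jJ_j=\int_t^1(G+h),\qquad \sum_j\int_t^{t_j}u_jJ_j=Z(t). \tag{3}$$

The $j$th integral in each sum equals the corresponding integral of $J_j$ times a vector within $c\kappa^2$ of $b_j$. For $t<1$, the right side of the first identity lies in $\Lambda$, so all $t_j<1$. The solution therefore exists on $[0,1]$. The second identity shows that $t_j=t$ for all $j$ wherever $Z=0$. Thus $\varphi_j(t,y')=(t_j(t,y'),y')$ is a compactly supported diffeomorphism, isotopic to the identity by linear interpolation, and these maps solve the equation.

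This construction uses only that $J_j>0$, that $|u_j-b_j|\le c\kappa^2$, and that the new sum lies in $\Lambda$. It preserves the first two properties. A general $h\nu$ is the divergence of a compactly supported field, hence a finite sum of terms of the above type. Add these terms cyclically in fractions $1/m$. For large $m$, all partial sums have size at most $3c\kappa^2$, so (2) permits every step. The last assertion follows from (2) with $\mathbf B'=(u_j\circ\varphi_j)_j$. ∎

Write $\tilde\nu=\pi^*\nu$. If $\psi$ is a diffeomorphism and $\psi^*\boldsymbol\rho=uJ\tilde\nu$, then
$$(\pi\circ\psi^{-1})_\#\boldsymbol\rho=G\nu,\qquad G(y):=\sum_{\pi(z)=y}J(z)u(z). \tag{4}$$
Matching means $G=g$. A *sheet* over an open set is a smooth section of $\pi$ on that set.

**Proposition 1 (Exact correction).** *There is $c=c(n,k)>0$ with the following property. Let $\psi_m\in\mathrm{Diff}_0(\mathscr X)$ satisfy $\psi_m^*\boldsymbol\rho=u_mJ_m\tilde\nu$, with $u_m$ and $J_m>0$ smooth, and suppose $G_m\nu\to g\nu$ weakly. Suppose each point of $\mathscr Y$ has a connected evenly covered neighborhood $U$, distinct sheets $\sigma_1,\dots,\sigma_k$ over $U$, a number $\kappa\in(0,1]$, and a matrix $\mathbf B=(b_j)$ with $\|\mathbf B^{-1}\|\le1/\kappa$, such that on $U$, for all large $m$,*
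$$\kappa\le J_m\circ\sigma_j\le2,\qquad |u_m\circ\sigma_j-b_j|\le c\kappa^2,\qquad |G_m-g|\le c\kappa^2. \tag{5}$$
*Then $\pi\circ\psi^{-1}$ is a match for some $\psi\in\mathrm{Diff}_0(\mathscr X)$.*

*Proof.* Keep finitely many of the sets $U$ that cover $\mathscr Y$. The open vertex stars $U_\beta$ in the barycentric subdivision of a fine triangulation form $n+1$ families, each consisting of disjoint connected sets. Take their diameters below a number $e$ so small that the $(n+1)e$-neighborhood of each $U_\beta$ lies in one $U$. Give $U_\beta$ the data of that $U$.

Let $\chi_\beta$ be a subordinate smooth partition of unity. The integrals of $\chi_\beta(g-G_m)$ against $\nu$ sum to zero, and each tends to zero. Transfer these integrals along a spanning tree of the cover, using fixed bump functions in the overlaps. For a large $m$, this gives
$$g-G_m=\sum_\beta h_\beta,\qquad h_\beta\in C_c^\infty(U_\beta;\mathbb R^k),\qquad \int h_\beta\,d\nu=0,\qquad |h_\beta|\le2c\kappa_\beta^2.$$

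Add each $h_\beta$ by Lemma 3 on the chosen sheets, treating one family per round. A round moves points by at most $e$. Thus the current values of $u$ on $\sigma_j(U_\beta)$ are always values initially taken on $\sigma_j(U)$. A round also multiplies $J$ pointwise by $1+O(c)$, so for small $c$ it stays within a factor of two of its initial value. The hypotheses of Lemma 3 therefore hold in all $n+1$ rounds. At the end, $G=g$. ∎

## III. Sheet Allocation

To use Proposition 1, we must decide which source region each sheet carries. We first split the posterior into short convex combinations. We then interpolate between such combinations and place the result on the covering.

### A. Short Convex Combinations

The next lemma leaves a small part of the source unused. This reserve, represented by the term $W_0\bar f$, will absorb later changes of mass.

**Lemma 4 (Decomposition with a reserve).** *For every $c'>0$ there are $\kappa_*,\varepsilon\in(0,1)$, a compact set $\mathscr X_0\subset\mathscr X_+$, and a random identity*
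$$g(Y)=W_0\bar f+\sum_{j=1}^{\ell}W_jf(X_j) \tag{6}$$
*with $Y\sim\nu$, $\ell\le d-1$, and $X_j\in\mathscr X_0$. The sum has a random margin $\kappa\ge\kappa_*$, and*
$$0\le W_0\le c'\kappa^2,\qquad \mathbb E\sum_{j=1}^\ell W_j\delta_{X_j}\le(1-\varepsilon)\mu.$$

*Proof.* By (1) and linear independence, each $g(y)$ is interior to the convex hull of $f(\mathscr X_+)$ in the affine hull of $\Delta$. By Steinitz's theorem, it is surrounded by at most $2k-2\le d-1$ values $f(x_j)$. Draw $X_j$ from $\mu$ conditioned on a small ball around $x_j$, and apply (P). By compactness of $\mathscr Y$, finitely many such choices give a *default identity* (6) for every $y$. It has a fixed margin $\kappa_0$ and a fixed weight $W_0=\theta\in(0,c'\kappa_0^2]$. The probability measure
$$\hat q_y=\theta\mu+\mathbb E\sum_jW_j\delta_{X_j}$$
satisfies $\int f\,d\hat q_y=g(y)$ and $\hat q_y\le K_0\mu$ for a constant $K_0$.

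Fix $t>0$ so small that $(q_y-t\hat q_y)/(1-t)=\gamma_y\mu$, with $\gamma_y$ bounded above and away from zero. Given $Y=y$, use the default identity with probability $t$. Otherwise, draw $X_1,\dots,X_L$ independently from $\mu$ and put
$$w_l=L^{-1}\gamma_y(X_l)\big(1+\xi\cdot f(X_l)\big),$$
where $\xi\in\mathbb R^k$ solves $\sum w_lf(X_l)=g(y)$. The matrix $\int ff^\top\gamma_y\,d\mu$ is positive definite, and $\int f\gamma_y\,d\mu=g(y)$. Fix a small $e>0$. By the law of large numbers, with probability tending to one as $L\to\infty$, the sample spans $\mathbb R^k$ and $|\xi|\le e$.

In that event, choose a random vertex with mean $w$ of the polytope $\{w'\ge0:\sum w_l'f(X_l)=g(y)\}$. A vertex uses linearly independent vectors. In case (a), $g(Y)$ almost surely lies in no proper subspace spanned by sample vectors. The vertex then uses a basis.

In case (b), the vertex may use only $j$ vectors, with $1\le j<k$. Modulo their span, the sample vectors positively span the quotient, because all $w_l>0$. By Steinitz's theorem, at most $2(k-j)$ of them do so. Add a small positive combination of these that vanishes in the quotient, and compensate on the original $j$ vectors. The result uses a spanning family of size at most $2k-1\le d-1$. We make the change in the $l$th coordinate at most $ew_l$.

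Revert to the default identity if the sampling fails, if the margin is below $\kappa_*$, or if a selected point lies outside $\mathscr X_0$. For suitable $L,\kappa_*,\mathscr X_0$, this has probability at most $e$. With $\hat q=\int\hat q_y\,\nu(dy)$, equation (1) gives
$$\mathbb E\sum_j W_j\delta_{X_j}\le t(\hat q-\theta\mu)+(1+e)^2(\mu-t\hat q)+eK_0\mu.$$
For small $e$, the right side is at most $(1-t\theta/2)\mu$. ∎

### B. A Parametric Steinitz Lemma

Fix a finite family $(b_a)_{a\in A}$ in $\Delta$. Call $z\in\Delta$ *generic* if it lies in no proper linear subspace spanned by some of the $b_a$. A *labeling* of a finite simplicial complex is a family of closed semialgebraic subsets $E_a$. We write $S(y)=\{a:y\in E_a\}$ and identify a set of labels with its family of vectors. A set of negative dimension is empty.

**Lemma 5 (Extension of labelings).** *Let $\tau$ be an $i$-simplex, $i\ge1$. Suppose $\partial\tau$ is labeled so that every $S(y)$ surrounds $z$. Put $r=k$ if $z$ is generic, and $r=2k-2$ otherwise. Then the labeling extends to $\tau$ so that every $S(y)$ surrounds $z$ and*
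$$\dim\{y\in\operatorname{int}\tau:|S(y)|\ge m\}\le i+r-m\qquad\text{for all }m.$$

*Proof.* If $z$ is generic, let $\Pi=\{w\ge0:\sum w_ab_a=z\}$. Otherwise, regard the $b_a-z$ as vectors in $\mathbb R^{k-1}$. Choose $v$ outside all proper subspaces spanned by some of them, and let
$$\Pi=\Big\{(w^+,w^-)\ge0:\ \sum_a w_a^\pm(b_a-z)=\pm v\Big\}.$$
In both cases, $\Pi$ is defined by $r$ equations, and the columns used by any of its points span $\mathbb R^r$. A face that uses $m'$ coordinates therefore has dimension $m'-r$.

Moreover, $S$ surrounds $z$ exactly when some point of $\Pi$ uses only labels in $S$. In the second case, this holds because a convex cone that contains $-v$ and has $v$ in its interior is the whole space.

For $y\in\tau$, give a coordinate $\beta$ with label $a$ the price
$$\operatorname{dist}(y,E_a)+t_\beta\operatorname{dist}(y,\partial\tau),\qquad t_\beta>0.$$
Here $E_a\subset\partial\tau$ is the given set, and the distance to an empty set is taken to be $1$. For interior $y$, the cheapest points of $\Pi$ form a bounded face. Let $S(y)$ consist of the labels used by its vertices. This set surrounds $z$, and the resulting sets $E_a$ are semialgebraic.

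They are also closed. There are finitely many vertices, and a vertex that is optimal along a sequence remains optimal at its limit $y$. If $y\in\partial\tau$, the optimal cost is zero because $S(y)$ surrounds $z$. The vertex then uses only labels in $S(y)$.

Finally, suppose $|S(y)|\ge m>r$ at an interior point. Divide the price vector by $\operatorname{dist}(y,\partial\tau)$ and write the result as $\xi(y)+t$. It is orthogonal to the optimal face, hence to one of finitely many fixed subspaces $L$ of dimension $m-r$. Thus $y$ lies in the fiber of the semialgebraic map $\operatorname{pr}_L\xi$ over $-\operatorname{pr}_Lt$. For almost every $t$, all these fibers have dimension at most $i-(m-r)$. ∎

### C. Lifting to Disjoint Balls

Let $\mathcal H^q$ denote Hausdorff measure. We use the following consequence of Eilenberg's inequality [19, 2.10.25]. If $\mathcal H^q(F)=0$ and $\phi:F\to\mathbb R^i$ is Lipschitz, with $i\le q$, then almost every fiber of $\phi$ is $\mathcal H^{q-i}$-null.

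**Lemma 6 (Disjoint lifts).** *Let $E_a\subset\mathscr Y$ be finitely many compact sets whose complements have finitely many components. Let $N(y)$ count the sets that contain $y$, and assume*
$$\mathcal H^{d-m+1}\{N\ge m\}=0,\qquad 1\le m\le d+1. \tag{7}$$
*For every $e>0$, there are finitely many disjoint labeled balls in $\mathscr X$, of diameter less than $e$, such that the projected interiors of the balls labeled $a$ cover $E_a$.*

*Proof.* We begin with a cutting operation. Let the interiors of balls $B_1,B_2,\dots$ form a minimal finite cover of one of the sets, $E$. Replace $E$ by the *tiles*
$$\Theta_l=(E\cap B_l)\setminus\bigcup_{l'<l}\operatorname{int}B_{l'}.$$
The tiles inherit the label of $E$, and their complements have finitely many components. A point in $i+1$ tiles lies on at least $i$ of the spheres $\partial B_l$. Shrink the balls slightly to generic levels of their radial coordinates. By Eilenberg's inequality, the intersection of $\{N\ge m-i\}$ with any $i$ of these spheres is $\mathcal H^{d-m+1}$-null. Hence cutting preserves (7).

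Cut first so that every set lies in an evenly covered chart. Then treat the resulting sets one at a time, maintaining the following invariant. The treated sets have been cut into tiles. Each tile $\Theta$ has a lift $\tilde\Theta$ with connected complement, contained in the interior of a ball $V_\Theta$. These balls are disjoint and have diameter less than $e$.

*Covering the next set.* Let $E$ be the next set, and call a point of $\mathscr X$ *free* if it is in no lifted tile. Number the sheets over the chart of $E$. For $I\subset\{1,\dots,d\}$, let $F_I$ consist of the points of $E$ whose free sheets are exactly $I$. On $F_I$ we have $N\ge d-|I|+1$, so $\mathcal H^{|I|}(F_I)=0$. In particular, $F_\emptyset$ is empty.

On sheet $j$, translate the dyadic grids of the chart by a vector $t_j$. Every coordinate map $y\mapsto(y_{l_j})_{j\in I}$ sends $F_I$ to a Lebesgue-null subset of $\mathbb R^I$. So, for almost every $(t_j)$, each point of $E$ has a free lift that lies on no grid hyperplane of its sheet.

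Among the open dyadic cubes that consist of free points and have side below a prescribed bound, take the maximal ones. They are disjoint, and their projections cover $E$. By compactness, we obtain disjoint balls $\tilde B_l$ of free points, as small as we wish, whose projected interiors form a minimal finite cover of $E$. Cut $E$ with these balls, and lift $\Theta_l$ into $\operatorname{int}\tilde B_l$.

*Connected complements.* Take the balls so small that none of their projections contains a component of $\mathscr Y\setminus E$. By minimality, no $B_l$ contains another. A point of $B_l\setminus\Theta_l$ lies in a component of $\mathscr Y\setminus E$ or in some $\operatorname{int}B_{l'}$ with $l'<l$. In either case, it can leave $B_l$ along a path that avoids $\Theta_l$. Lifting these paths shows that $\mathscr X\setminus\tilde\Theta_l$ is connected.

*Restoring disjointness.* Before choosing the new balls, enlarge the old balls to disjoint balls $V_\Theta^+$ of diameter less than $e$. Take the new balls so small that any one meeting $V_\Theta$ lies in $\operatorname{int}V_\Theta^+$. The set $V_\Theta\setminus\tilde\Theta$ is connected, since $\partial V_\Theta$ and $\mathscr X\setminus\tilde\Theta$ are.

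Delete from $\operatorname{int}V_\Theta^+\setminus\tilde\Theta$ the new balls that are not contained in it, and consider the component containing $V_\Theta\setminus\tilde\Theta$. By the disc theorem, a diffeomorphism $\varphi$ supported in this component moves all new balls off $V_\Theta$. Replace $V_\Theta$ by $\varphi^{-1}(V_\Theta)$. Together with the $\tilde B_l$, these balls restore the invariant. ∎

## IV. Multi-Density PF Operator Matching

**Theorem 1 (Exact matching by a covering).** *Let $\mathscr X,\mathscr Y$ be closed connected manifolds of dimension $n\ge2$. Let $\mathscr K$ be a positive kernel operator, let $\rho_1,\dots,\rho_k$ be smooth densities with $k\ge2$, and let $\pi:\mathscr X\to\mathscr Y$ be a smooth covering of degree $d$. Assume either*

- *(a) $\mathscr K$ is nondegenerate, for example a Fokker–Planck operator, and $d\ge n+\max\{k,2k-3\}$, or*
- *(b) $d\ge n+2k-2$.*

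*Then there is a diffeomorphism $\psi$, isotopic to the identity, such that $\pi\circ\psi^{-1}$ matches $\mathscr K$ on $\rho_1,\dots,\rho_k$.*

*Proof.* We construct the sequence required by Proposition 1. Fix $c'>0$ sufficiently small in terms of $n,k,d$. Apply Lemma 4 and put $\delta=c'\varepsilon\kappa_*^2$.

**Step 1: Source cells.** Let $P_a$, $a\in A$, be the open $n$-simplices that meet $\mathscr X_0$ in a fine smooth triangulation of $\mathscr X$. We arrange that their closures lie in $\mathscr X_+$ and that $f$ oscillates by at most $\delta$ on each. Choose $x_a\in P_a$ and put $b_a=f(x_a)$.

Call $S\subset A$ *good at* $y$ if it surrounds $g(y)$. Since $A$ is finite, each $y$ has an open neighborhood $\Omega(y)$ on which every set good at $y$ remains good. Choose $r_0>0$ so that $g$ changes by at most $\delta$ over distances up to $2r_0$. For $1\le i\le n-1$, choose $0<r_i<r_{i-1}$ so that every metric ball of radius $2r_i$ lies in $\Omega(y)\cap B(y,r_{i-1})$ for some $y$.

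**Step 2: Target cells.** Triangulate $\mathscr Y$ smoothly with mesh below $r_{n-1}$, and call the open $n$-simplices *cells*. Independently for each cell $C$, draw the identity (6) conditioned on $Y\in C$, and let $\kappa_C$ be its margin. Almost surely each $X_j$ lies in some $P_a$. Replace $f(X_j)$ by the corresponding $b_a$ and merge equal labels.

This gives a set $S_C$ of at most $d-1$ labels, weights $W_{C,a}$ with margin $\kappa_C/2$, and a weight $W_{C,0}\le c'\kappa_C^2$. They satisfy
$$\Big|W_{C,0}\bar f+\sum_{a\in S_C}W_{C,a}b_a-g(y)\Big|\le2\delta\qquad\text{when }\operatorname{dist}(y,C)\le r_0. \tag{8}$$
By (P), $S_C$ is good at all these points.

Put $W_{C,a}=0$ for $a\in A\setminus S_C$. The sum $\sum_C\nu(C)W_{C,a}$ has mean at most $(1-\varepsilon)\mu(P_a)$ and variance at most $\max_C\nu(C)$. For a sufficiently fine mesh, we can therefore fix an outcome with
$$\sum_C\nu(C)W_{C,a}\le(1-\varepsilon/2)\,\mu(P_a)\qquad\text{for all }a\in A. \tag{9}$$

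**Step 3: Labeling and counting sheets.** Pass to the barycentric subdivision. Label each vertex by $S_C$ for some cell $C$ whose closure contains it. At the barycenter of $C$, also give the set $S_C$ to a short initial segment $\Gamma_C\subset C$ of one edge.

Extend over the simplices $\tau$ of dimension $i=1,\dots,n-1$, in that order. The invariant is that the sets placed on $\tau$ are good on its $r_i$-neighborhood. Choose $y_\tau$ so that this neighborhood lies in $\Omega(y_\tau)\cap B(y_\tau,r_{i-1})$. By the invariant for the faces, the sets on $\partial\tau$ are good at $y_\tau$. Lemma 5 with $z=g(y_\tau)$ extends the labeling and preserves the invariant. On an edge containing $\Gamma_C$, we apply it to the remaining segment.

For each cell choose $y_C^*\in C$. In case (a), nondegeneracy lets us take $g(y_C^*)$ generic. The sets placed so far in $\overline C$ are good on all of $\overline C$. Extend over the $n$-simplices in $\overline C$ by Lemma 5 with $z=g(y_C^*)$. Finally, add a reserve label $0$, with $E_0$ the set of barycenters of the cells.

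We have $N\le d$ at the vertices and $N\le d-1$ on the rest of each $\Gamma_C$. Elsewhere, the quantity $i+r$ in Lemma 5 is bounded as follows.

| Simplex | Bound on $i+r$ |
|---|---|
| Dimension at most $n-1$ | $n+2k-3$ |
| Dimension $n$, case (a) | $n+k$ |
| Dimension $n$, case (b) | $n+2k-2$ |

Each bound is at most $d$. Hence $\dim\{N\ge m\}\le d-m$, and (7) holds. Lemma 6 gives disjoint labeled balls $V_\alpha$. Take them so small that $\pi$ is injective on each and no $\pi(V_\alpha)$ contains a segment $\Gamma_C$.

A ball is *working* if its label is in $A$. A label is *present* at $y$ if $y\in\pi(\operatorname{int}V_\alpha)$ for a ball with that label.

**Step 4: Making the transitions thin.** Let $\tau\subset\overline C$ be an $n$-simplex of the subdivision. Near $\partial\tau$, the present labels contain a set that is good on $\overline C$. Enclose the rest of $\tau$ in a ball $H_\tau\subset\operatorname{int}\tau$. On $H_\tau$, the present labels contain a set that is good at $y_C^*$. Fix a ball $B_C\subset C\cap\Omega(y_C^*)$.

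Choose a connected open neighborhood $R_C$ of $\Gamma_C$ whose closure lies in $C$ and misses the $H_\tau$, such that all labels of $S_C$ are present on $\overline{R_C}$. Choose a ball $Q_C\subset R_C$ on which the label $0$ is present and which misses every $\pi(\partial V_\alpha)$.

By the disc theorem, an element of $\mathrm{Diff}_0(C)$ sends all the $H_\tau$ in $C$ into $B_C$, and sends $Q_C$ onto a ball of nearly full measure in $C$. Apply it to $Q_C$ and $R_C$, and apply its lift to the $V_\alpha$. Keeping the same names, we obtain three properties for any prescribed $\eta>0$:

- **(i)** $\nu(\mathscr Y\setminus\bigcup_CQ_C)\le\eta$.
- **(ii)** No $\pi(V_\alpha)$ contains an $R_C$.
- **(iii)** Every $g(y)$ is a combination with margin $\kappa_1$ of the vectors $b_a$, one for each working ball above $y$. The labels of $A$ present at $y$ already form a good set.

The constant $\kappa_1>0$ is independent of $\eta$. Indeed, each $y$ lies in one of the fixed compact sets $\overline C$ or $B_C$ on which a set of labels present at $y$ is good, and there are finitely many families of at most $d$ labels. Decrease $\kappa_1$ so that $\kappa_1\le\kappa_*/(4d)$ and every invertible matrix formed from the $b_a$ has inverse of norm at most $1/\kappa_1$.

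Choose balls $D_a\subset P_a$ around $x_a$ such that
$$|f-b_a|\le\delta_1:=c'\kappa_1^2\ \text{ on }D_a,\qquad \mu(D_a)<\tfrac{\varepsilon}{4}\mu(P_a).$$
Only now fix $\eta<\min_a\mu(D_a)$.

**Step 5: An exact identity for averages.** Call a lift of some $Q_C$ a *core* if it lies in a working ball. On the cores with label $a$, let $\bar u$ be the $\mu$-average of $f$ over $P_a\setminus D_a$. On the rest of the balls with label $a$, let it be the average over $D_a$. Outside the working balls, put $\bar u=\bar f$.

We define a Borel function $J\ge0$ with
$$\sum_{\pi(z)=y}J(z)\bar u(z)=g(y). \tag{10}$$
Outside $\bigcup R_C$, take the weights from (iii) and adjust them by (P). On $Q_C$, give weight $W_{C,0}$ to one sheet with label $0$, and adjust the $W_{C,a}$ by (8) and (P). On $R_C\setminus Q_C$, do the same with the reserve weight set to zero. In these last two cases, divide the weight of each label equally among its balls above $y$. All other points get weight zero.

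By (10), the weights on each fiber sum to one. On $Q_C$, the relative adjustment is $O(\delta/\kappa_*^2)=O(c'\varepsilon)$. So (9) and (i) show that the probability measure $\lambda=J\tilde\nu$ satisfies
$$\begin{aligned}\lambda(\text{cores labeled }a)&\le(1-\varepsilon/3)\mu(P_a)<\mu(P_a\setminus D_a),\\ \lambda(\text{rest of the balls labeled }a)&\le\eta<\mu(D_a).\end{aligned} \tag{11}$$

Near each $y$ there are $k$ sheets inside working balls such that
$$J\ge\kappa\ \text{ on these sheets},\qquad \|\mathbf B^{-1}\|\le1/\kappa, \tag{12}$$
where $\mathbf B$ is the matrix of their labels. We can take $\kappa=\kappa_1/2$ for every $y$, and $\kappa=\kappa_C/(4d)$ for $y\in R_C$. To see this, use a basis from $S_C$ if $y\in\overline{R_C}$, and any basis of present labels otherwise.

**Step 6: Realization by diffeomorphisms.** Enlarge each working ball twice, to $V_\alpha'$ and then to $V_\alpha^+$, each containing the previous ball in its interior. Keep all balls disjoint and preserve (ii).

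By (ii), each core can be joined to the outside of its $V_\alpha^+$ by a smooth path lying over $R_C$. Let $\Phi\subset\bigcup R_C$ be the compact union of the $Q_C$ and the projected paths. Push the cores along their paths into $\operatorname{int}V_\alpha^+\setminus V_\alpha'$, by a diffeomorphism supported in $\operatorname{int}V_\alpha^+$ and within $1/m$ of the cores and paths. Let $V_{\alpha,m}$ be the preimage of $V_\alpha'$. This ball misses the cores and contains every point of $V_\alpha'$ whose projection is farther than $1/m$ from $\Phi$. In particular, the part of $V_\alpha^+$ outside $V_{\alpha,m}$ and the cores has $\lambda$-measure tending to zero.

Let $\zeta\ge0$ be smooth, zero on $\bigcup P_a$, and positive outside $\mathscr X_+$. Put $\mu_m=\mu+\zeta/m$. Smooth $J$ sheet by sheet with a common averaging kernel on $\mathscr Y$ of width $1/m$, and add $1/m$. Multiply by a constant tending to one so that the result $J_m$ gives a measure $\lambda_m=J_m\tilde\nu$ with the same mass as $\mu_m$. Then $\lambda_m\to\lambda$ in total variation.

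Moser's theorem gives $\psi_m\in\mathrm{Diff}_0(\mathscr X)$ with $\psi_m^*\mu_m=\lambda_m$. For large $m$, use (11) and Lemma 2(1), first in $\mathscr X$ and then in each $P_a$. We may thus arrange, for each label $a\in A$, that
$$\psi_m(V_\alpha^+)\subset P_a,\qquad \psi_m(V_{\alpha,m})\subset\operatorname{int}D_a,\qquad \psi_m(\text{cores})\subset P_a\setminus D_a. \tag{13}$$
Put $u_m=(\boldsymbol\rho/\mu_m)\circ\psi_m$, so that $|u_m|\le1$ and $\psi_m^*\boldsymbol\rho=u_mJ_m\tilde\nu$.

Postcompose $\psi_m$ with the maps of Lemma 2(2) in each $\operatorname{int}D_a$ and each $P_a\setminus D_a$. This preserves (13). A diagonal choice makes $u_m\lambda_m\to\bar u\lambda$ weakly on $\bigcup V_\alpha^+$.

Let $Z$ be the connected open complement of this union. Both $u_m\lambda_m$ and $\bar u\lambda$ have total integral $\bar f$, so $\int_Zu_m\,d\lambda_m\to\lambda(Z)\bar f$. Precomposing with the maps of Lemma 2(2) on $(Z,\lambda_m)$ gives weak convergence on $Z$ as well. By (10), $G_m\nu\to g\nu$ weakly.

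**Step 7: The local bounds.** Near a point of $R_C$, both $u_m$ and $\bar u$ are within $\delta$ of $b_a$ on the working balls, and this bound for $u_m$ holds on their enlargements. The remaining weight on a fiber is at most $W_{C,0}+o(1)$. Since smoothing commutes with summation over fibers, (10) gives, uniformly near that point,
$$|G_m-g|\le2\delta+2W_{C,0}+o(1)\le4c'\kappa_C^2+o(1).$$

Near a point outside $\Phi$, the second inclusion in (13) gives the same bounds with $\delta_1$ in place of $\delta$ on the balls $V_\alpha'$. The remaining weight there is $o(1)$. Hence
$$|G_m-g|\le2c'\kappa_1^2+o(1).$$

These two cases cover $\mathscr Y$. For small $c'$, they and (12) give (5), with $\kappa=\kappa_C/(8d)$ in the first case and $\kappa=\kappa_1/4$ in the second. Proposition 1 completes the proof. ∎

Whether smooth matching is possible for all finite families therefore depends only on the state space.

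**Corollary 1 (Dichotomy).** *Let $\mathscr K$ be a positive kernel operator from a closed connected manifold $\mathscr X$ of dimension $n\ge2$ to itself.*

1. *If $\mathscr X$ has a smooth self-covering of degree at least two, every finite family of densities is matched by a smooth map.*
2. *Otherwise, no $C^1$ map matches two distinct strictly positive densities.*

*Proof.* For the first claim, apply Theorem 1(b) to a high iterate of the covering.

For the second, suppose $T$ is such a match. At a critical point, $T$ would send a ball of radius $r$, whose $\rho_1$-mass is at least a constant times $r^n$, into a set of volume $o(r^n)$. This contradicts the boundedness of $\mathscr K\rho_1$. So $T$ is a covering, and a smooth $C^1$-approximation is a covering of the same degree. That degree must be one. Thus $T$ preserves $\|\rho_1-\rho_2\|_{L^1}$, whereas $p>0$ implies $\|\mathscr K(\rho_1-\rho_2)\|_{L^1}<\|\rho_1-\rho_2\|_{L^1}$. ∎

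The first alternative includes tori and all products with a circle. The second includes spheres and the attitude space $SO(3)$, since a self-covering of a manifold with finite fundamental group has degree one.

**Corollary 2 (Exact multi-step prediction).** *Let $\mathscr K$ be a Fokker–Planck operator on the flat torus $\mathbb T^n$, $n\ge2$. For every density $\rho$ and $k\ge2$, some smooth covering $T$ of degree $d_*(k,n)$ satisfies $(T^j)_\#\rho=\mathscr K^j\rho$ for $1\le j\le k$. If $\mathscr K$ is the heat operator, then for each $m$ one smooth covering satisfies this identity for all $j\ge1$ and all trigonometric polynomial densities of degree at most $m$.*

*Proof.* The torus has self-coverings of every degree. For the first claim, match $\rho,\mathscr K\rho,\dots,\mathscr K^{k-1}\rho$. For the second, the trigonometric polynomials of degree at most $m$ form a finite-dimensional $\mathscr K$-invariant space spanned by densities. ∎

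## V. Sharpness for the Heat Flow

We now test the sheet count on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, with $\mathscr K$ the heat operator at any positive time.

**Theorem 2 (Optimal multiplicity).** *For all $n,k\ge2$, there are $k$ smooth densities on $\mathbb T^n$ such that every continuous map matching $\mathscr K$ on them has a fiber with at least $d_*(k,n)$ points. For $k\ge3$, the densities can be strictly positive.*

*Proof.* We use Lebesgue's covering theorem [20]: in a locally finite cover of $\mathbb R^j$ by closed sets of uniformly bounded diameter, some point lies in at least $j+1$ sets.

Suppose $T$ is continuous, $B$ is a ball, and $T(B)$ contains a coordinate subtorus of dimension $j$. Lift $T|_B$ to $\tilde T:B\to\mathbb R^n$. The integer translates of the compact set $\tilde T(B)$ cover a $j$-plane, so some point of that plane lies in $j+1$ of them. Hence some point of the subtorus has at least $j+1$ preimages in $B$.

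*The bound $n+k$.* Take densities supported in disjoint balls $B_1,\dots,B_k$. Since $\mathscr K\rho_i>0$, a continuous match maps each $B_i$ onto $\mathbb T^n$. Some point then has $n+1$ preimages in $B_1$ and one in each other ball.

*The bound $n+2k-3$.* Let $R$ be the reflection $x_1\mapsto-x_1$. Choose nonzero smooth functions $0\le\beta_i<1$, for $1\le i\le k-1$, supported in disjoint balls $B_i\subset\{0<x_1<\frac12\}$. Put
$$\phi_i=\beta_i-\beta_i\circ R,\qquad \rho_i=1+\phi_i\quad(i<k),\qquad \rho_k=1.$$
These densities are strictly positive, and a match satisfies $T_\#\phi_i=\mathscr K\phi_i$.

The heat solution starting from $\phi_i$ is odd under $R$, so it vanishes where $x_1\in\{0,\frac12\}$. By the strong maximum principle, $\mathscr K\phi_i$ is positive on $\{0<y_1<\frac12\}$ and negative on the other open half. The compact set $T(B_i)$ therefore contains the closure of the first half, and $T(RB_i)$ contains the closure of the second.

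All $2k-2$ of these disjoint balls thus have images containing the subtorus $\{y_1=0\}$. Some point of that subtorus has $n$ preimages in $B_1$ and one in each of the other $2k-3$ balls. ∎

By Theorems 1 and 2, $d_*(k,n)$ is the least $d$ such that every family of $k$ densities on $\mathbb T^n$ has a continuous, at most $d$-to-one match for the heat flow. Requiring the match to be a smooth covering does not increase this number.

## VI. Conclusion

On a closed connected manifold of dimension $n\ge2$, any self-covering with at least $n+\max\{k,2k-3\}$ sheets can be deformed to reproduce a smooth uniformly elliptic diffusion on $k\ge2$ given smooth densities. The heat flow on the torus attains this bound. For density-based fault prediction, an exact deterministic operator on a finite family is therefore available whenever the state space has a nontrivial smooth self-covering. Such an operator cannot come from the flow of an ODE, since the map must be non-injective.

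The construction gives no bound on the derivatives of the map and does not cover noncompact state spaces. Two gaps of one sheet remain open. For $k\ge3$, we do not know whether general positive kernels need the extra sheet in Theorem 1(b). For two strictly positive densities, our lower bound is $n+1$ and our upper bound is $n+2$.

## References

[1] J. D. Ibrahim, M. Taheri, S.-J. Chung, and F. Y. Hadaegh, "Perron-Frobenius contractive operator matching for data-driven reachable fault identification and recovery," arXiv:2604.15470, 2026.

[2] Y. Song et al., "Score-based generative modeling through stochastic differential equations," *ICLR*, 2021.

[3] J. Moser, "On the volume elements on a manifold," *Trans. Amer. Math. Soc.*, vol. 120, 1965.

[4] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.*, vol. 22, 1951.

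[5] R. Wang and Z. Zhang, "Simultaneous optimal transport," arXiv:2201.03483, 2022.

[6] M. Gazdieva, K. Sokolov, J. Chen, E. Burnaev, and A. Korotin, "Simultaneous neural optimal transport," arXiv:2609.37424, 2026.

[7] H. Lavenant and G. Savaré, "Continuous transformations of probability measures and their transport representations," arXiv:2604.16653, 2026.

[8] J. Jost, M. Kell, and C. S. Rodrigues, "Representation of Markov chains by random maps: existence and regularity conditions," arXiv:1207.5003, 2012.

[9] J. Slipantschuk, O. F. Bandtlow, and W. Just, "Analytic expanding circle maps with explicit spectra," arXiv:1306.0445, 2013.

[10] J. Botvinick-Greenhouse and Y. Yang, "On the unique recovery of transport maps and vector fields from finite measure-valued data," arXiv:2604.07671, 2026.

[11] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[12] D. V. Anosov and A. B. Katok, "New examples in smooth ergodic theory. Ergodic diffeomorphisms," *Trans. Moscow Math. Soc.*, vol. 23, 1970.

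[13] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, vol. 71, 1965.

[14] M. Ghomi and M. Raffaelli, "Deformations of curves with constant curvature," arXiv:2407.01729, 2024.

[15] J.-L. Lions and B. Malgrange, "Sur l'unicité rétrograde dans les problèmes mixtes paraboliques," *Math. Scand.*, vol. 8, 1960.

[16] L. Escauriaza, F. J. Fernández, and S. Vessella, "Doubling properties of caloric functions," arXiv:math/0611462, 2006.

[17] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[18] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[19] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[20] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.
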